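# Optimal Pooling Factor of the Scattering Network with Max-pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scattering-maxp network of Ki and Hur follows each wavelet modulus by a continuous max-pooling, which takes maxima over sub-plates and then shrinks the domain by a pooling factor $S$. The analysis of this network needs $S$ to be so large that pooling does not increase energy. The condition given for this depends on the function being pooled, so it does not provide one factor for all inputs and all layers.

We ask for the smallest factor that works for every input. Let $\beta$ be the bandwidth of a filter times the side of a sub-plate. We prove that $S=1+2\beta$ works in every dimension once $\beta$ is large, and in dimension one also for $\beta\le1$. This value is sharp as $2\beta$ decreases to an integer or to the reciprocal of an integer. For small $\beta$, the optimal factor is $1+2\beta+O(\beta^2)$ in every dimension. The main step is a sharp large sieve inequality for one arbitrary point in each cube of a grid. With the resulting factor, the network of infinite depth is nonexpansive on all of $L^2(\mathbb R^d)$.

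## 1 Introduction

The scattering network of Mallat [1] is a convolutional network with fixed wavelet filters and the modulus as its nonlinearity. One of its basic properties is that it is **nonexpansive**: the distance between two outputs never exceeds the $L^2$ distance between the inputs. Wiatowski and Bölcskei [2] extended this property to networks whose pooling operators are Lipschitz on $L^2$. Max-pooling is Lipschitz for discrete signals [3], but on a continuous domain it is unbounded in $L^2$.

Ki and Hur [4] introduced a continuous max-pooling and built the **scattering-maxp network** from it. They compensate for the energy gained by taking maxima with a dilation by a **pooling factor** $S$, chosen according to the function being pooled. Later studies of max-pooled wavelet coefficients, such as [5, 6], concern their behavior under shifts and affine maps. As far as we know, it has not been asked how large $S$ really has to be.

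Inside the network, pooling only acts on outputs of filters. For bandlimited filters, the question therefore becomes an extremal problem: how large can the sum of the squared maxima of a bandlimited function over the cubes of a grid be? That the sum is finite is the Plancherel–Pólya inequality, and an explicit constant appears in [7, Lemma 10]. The best bounds we know of come from classical tools and give the factors $2+2\beta$ and, for $\beta\le1$, $1+\pi\beta$. We show that the correct expression at both ends of the range is $1+2\beta$. An intermediate range of $\beta$ remains open.

We use the following notation. Functions may be complex-valued. We write $e(t):=e^{2\pi it}$ and $\hat f(\xi):=\int f(x)e(-\langle x,\xi\rangle)\,dx$, and similarly for measures. For $x\in\mathbb R^d$, $|x|$ is the **maximum norm**, and $|x|_1$, $|x|_2$ are the $\ell^1$ and Euclidean norms. The set of closed cubes $n+[0,1]^d$, $n\in\mathbb Z^d$, is $\mathcal Q$. Finally, $PW_\beta$ is the set of $f\in L^2(\mathbb R^d)$ such that $\hat f$ is supported in some axis-parallel cube of side $\beta$, with any center. We take such $f$ to be continuous.

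## 2 Scattering-maxp Network and Optimal Pooling Factor

### 2.1 Scattering-maxp Network

We recall the construction of [4], with cubic sub-plates. Let $\{\psi_\lambda\}_{\lambda\in\Lambda}$ be a countable family of filters, for example wavelets, and let $\phi$ be a low-pass kernel. We assume that

$$\|\phi*f\|_2^2+\sum_{\lambda\in\Lambda}\|\psi_\lambda*f\|_2^2=\|f\|_2^2,\qquad \forall f\in L^2(\mathbb R^d).\tag{1}$$

**Definition 1** ([4])**.** Let the plate $D\subset\mathbb R^d$ be a box divided into cubes $D^{(1)},\dots,D^{(N)}$ of side $h$, called sub-plates. The continuous max-pooling with pooling factor $S$ is

$$\mathrm P(f)(x):=\sum_{i=1}^N\|f\chi_{D^{(i)}}\|_\infty\,\chi_{D^{(i)}}(Sx).$$

Values of $f$ outside $D$ are ignored.

Let $\tilde U[\emptyset]f:=f$. For a path $p=(\lambda_1,\dots,\lambda_m)\in\Lambda^m$, let

$$\tilde U[p]f:=\mathrm P_p\big(|\psi_{\lambda_m}*\tilde U[(\lambda_1,\dots,\lambda_{m-1})]f|\big),$$

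where $\mathrm P_p$ is the max-pooling on the plate $D/S^{m-1}$ with sub-plates of side $h_p$. The outputs of the network are $\tilde S[p]f:=\phi*\tilde U[p]f$.

### 2.2 Optimal Pooling Factor

The analysis in [4] rests on the inequality

$$\|\mathrm P(f)\|_2\le\|f\|_2,\tag{2}$$

which is stated there for $S^d>|D|\,\|f\|_\infty/\|f\|_2$, with $|D|$ the volume of $D$. The ratio of norms has to be squared, as the example $D=[0,1]$, $N=1$, $f=\chi_{[0,1/16]}$, $S=8$ shows. In either form, the condition depends on $f$.

A factor independent of the input requires some relation between the filters and the sub-plates. Indeed, for $x_0\in D$ and $f=\overline{\psi_\lambda(x_0-\cdot)}$, we have

$$\|\tilde U[\lambda]f\|_2^2\ge(h_\lambda/S)^d\,\|\psi_\lambda\|_2^2\,\|f\|_2^2,$$

and $\|\psi_\lambda\|_2\to\infty$ for wavelets of finer and finer scale. So either there is a finest scale, or finer wavelets use smaller sub-plates. The next definition covers both cases.

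**Definition 2.** Let $M(f):=\sum_{Q\in\mathcal Q}\max_Q|f|^2$. The **optimal pooling factor** is

$$S_d^*(\beta):=\sup_{0\ne f\in PW_\beta}\left(\frac{M(f)}{\|f\|_2^2}\right)^{1/d}.$$

This is a nondecreasing function of $\beta$. Since $\|\mathrm P(f)\|_2^2=(h/S)^d\sum_i\max_{D^{(i)}}|f|^2$ for continuous $f$, a change of variables gives

$$\|\mathrm P(f)\|_2^2\le\big(S_d^*(\beta)/S\big)^d\,\|f\|_2^2,\qquad\forall f\in PW_{\beta/h}.\tag{3}$$

The constant is approached on large plates. Thus (2) holds for all $f\in PW_{\beta/h}$ and all plates with sub-plates of side $h$ if and only if $S\ge S_d^*(\beta)$.

## 3 Sharp Bounds for the Optimal Pooling Factor

The closest earlier result is the sharp large sieve inequality of Selberg and of Montgomery and Vaughan (see [8, 9]). Its $d$-dimensional form follows by taking products of Selberg's majorant.

**Result 1.** *If $f\in PW_\beta$ and the points $x_j\in\mathbb R^d$ satisfy $|x_j-x_k|\ge\delta$ for $j\neq k$, then $\sum_j|f(x_j)|^2\le(\beta+1/\delta)^d\|f\|_2^2$.*

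The points where the maxima are taken need not be separated, since $2^d$ of them can coincide. Splitting $\mathcal Q$ into its $2^d$ classes modulo $2\mathbb Z^d$ and using $\delta=1$ gives $S_d^*(\beta)\le2+2\beta$. For small $\beta$, the usual tool is Bernstein's inequality in $L^1$ [10, Chapter 11].

**Result 2.** *If $F\in L^1(\mathbb R)$ and $\hat F$ is supported in $[-\beta,\beta]$, then $\|F'\|_1\le2\pi\beta\|F\|_1$.*

With an argument of the type used by Gallagher [11], recalled in Subsection 3.2, this gives $S_d^*(\beta)\le1+\pi\beta$ for $\beta\le1$. Our main theorem improves both bounds.

**Theorem 1.** *Let $d\ge1$.*

*(a) There is $\beta_d$ such that $S_d^*(\beta)\le1+2\beta$ for all $\beta\ge\beta_d$. That is,*

$$\sum_{Q\in\mathcal Q}\max_Q|f|^2\le(1+2\beta)^d\,\|f\|_2^2,\qquad\forall f\in PW_\beta.$$

*(b) If $\beta\le1$, then $S_d^*(\beta)^d\le1+\frac2\pi\big((1+\pi\beta)^d-1\big)$. In particular, $S_1^*(\beta)\le1+2\beta$.*

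*(c) If $2\beta_0$ is a positive integer or the reciprocal of one, then $S_d^*(\beta)\ge1+2\beta_0$ for all $\beta>\beta_0$.*

For positive integers $m$, the upper and lower bounds therefore meet:

$$\lim_{\beta\downarrow m/2}S_d^*(\beta)=m+1\quad(m\ge2\beta_d),\qquad\qquad\lim_{\beta\downarrow1/(2m)}S_1^*(\beta)=1+\frac1m.$$

Consecutive numbers $1/m$ differ by $O(m^{-2})$, so (b) and (c) also give $S_d^*(\beta)=1+2\beta+O(\beta^2)$ as $\beta\to0$, for each $d$.

### 3.1 Wide Sub-plates

If all the maxima are taken at a 2-separated set of lattice points, Result 1 gives the constant $2^d(\beta+\frac12)^d$ that we want. The difficulty is that displaced points and stray points interact with such a configuration. We pay for these interactions with the gap between a majorant and the indicator of the band, which the usual proof of Result 1 discards.

In this subsection, $\beta\ge2$, $b:=\beta/2$, $I:=(-b,b)^d$ and $\varepsilon:=2^{-d-2}$. The positive constants $c$ and $A$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on $d$ and may change from line to line.

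We first construct a smooth substitute for Selberg's majorant.

**Lemma 1.** *There are even nonnegative functions $W,W_0\in C_c^\infty(\mathbb R^d)$, with inverse Fourier transforms $K,K_0$, such that:*

*(i) $\chi_I\le W-W_0$.*

*(ii) $K(0)=(\beta+\frac12)^d$, and $K(n)=0$ for $n\in\mathbb Z^d$ with $|n|\ge2$.*

*(iii) $|K(x)|\le K(0)\big(1-c\min(1,\beta|x|)^2\big)$ for all $x$.*

*(iv) For $l=0,1,2$, the partial derivatives of order $l$ of $K$ are $O\big(\beta^{d-1+l}(1+|x|)^{-d-2}\big)$ on $|x|\ge\varepsilon$. The same bound holds for $K_0$ on all of $\mathbb R^d$.*

*(v) $\sum_{j\in\mathbb Z^d}W_0(\xi+j)\ge c\,\beta^{d-1}\sum_{i=1}^d\sum_\pm\sin^22\pi(\xi_i\pm b)$.*

*Proof.* Let $s(\eta):=\eta-\lfloor\eta\rfloor-\frac12$ be the sawtooth function, and let

$$\tau(\eta):=\frac14+\frac14\cos2\pi\eta-\frac1{2\pi}\sin2\pi\eta,\qquad g:=\tau-s.$$

Here $\tau$ is Vaaler's majorant of $s$ of degree one [9]. For $|y|<\frac12$,

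$$g(\tfrac12+y)=\frac{1-\cos2\pi y}4+\frac{\sin2\pi y}{2\pi}-y.$$

The right side has derivative $\sin\pi y\,(\pi\cos\pi y-2\sin\pi y)$. So on $[-\frac12,\frac12]$ it is positive except for a double zero at $0$ and a simple zero at $\frac12$. Hence $g(\eta)\ge g_0(\eta):=c_0\sin^22\pi\eta$ for some absolute constant $c_0>0$.

Fix $\theta\in C_c^\infty(-1,1)$ with $\theta\ge0$ and $\sum_{j\in\mathbb Z}\theta(\cdot+j)=1$. Then $\theta=1$ near $0$. The function $\Theta:=\chi_{(-\infty,0)}+g\theta$ is smooth, since near $0$ it equals $\tau(\eta)-\eta+\frac12$. Define

$$w(\xi):=\Theta(\xi-b)+\Theta(-\xi-b)-1=\chi_{(-b,b)}(\xi)+\sum_\pm(g\theta)(\pm\xi-b),$$

$$w_0(\xi):=\sum_\pm(g_0\theta)(\pm\xi-b),$$

and, for $\xi\in\mathbb R^d$,

$$W(\xi):=\prod_{i=1}^d w(\xi_i),\qquad W_0(\xi):=\frac1d\sum_{i=1}^dw_0(\xi_i)\prod_{j\ne i}w(\xi_j).$$

For each $i$ we have $\chi_I(\xi)\le(w-w_0)(\xi_i)\prod_{j\ne i}w(\xi_j)$. Averaging over $i$ gives (i).

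For a.e. $\xi\in\mathbb R$, we have $\sum_j\chi_{(-b,b)}(\xi+j)=\beta+s(\xi-b)+s(-\xi-b)$. Therefore

$$\sum_{j\in\mathbb Z}w(\xi+j)=\beta+\tau(\xi-b)+\tau(-\xi-b).$$

This is a trigonometric polynomial of degree at most one with mean $\beta+\frac12$. So the inverse transform $k$ of $w$ satisfies $k(0)=\beta+\frac12$ and vanishes at integers of modulus at least 2. As $K(x)=\prod_ik(x_i)$, this gives (ii). The same periodization is at least $\beta-1\ge\beta/2$, and that of $w_0$ is $\sum_\pm g_0(\xi\pm b)$. This gives (v).

We have $|k|\le k(0)$. Since $w-\chi_{(-b,b)}$ is nonnegative with integral $\frac12$,

$$k(0)-|k(t)|\ge\beta-\left|\frac{\sin\pi\beta t}{\pi t}\right|\ge c\beta\min(1,\beta|t|)^2.$$

Using this for the largest coordinate of $x$ gives (iii).

Finally, integration by parts gives $-2\pi it\,k(t)=e(bt)\gamma(t)-e(-bt)\gamma(-t)$, where $\gamma$ is the inverse transform of $\Theta'$, a Schwartz function independent of $\beta$. Hence

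$$|k^{(l)}(t)|\lesssim\beta^l(1+|t|)^{-d-2}\qquad\text{for }|t|\ge\varepsilon.$$

For $|t|<\varepsilon$ we have the trivial bound $|k^{(l)}(t)|\lesssim\beta^{l+1}$. The inverse transform of $w_0$ is a sum of two fixed Schwartz functions multiplied by $e(\pm bt)$, so it satisfies the displayed bound for all $t$. Taking products gives (iv). ∎

*Proof of Theorem 1(a).* After a modulation, we may assume that $\hat f$ is supported in the closure of $I$. Take finitely many cubes $Q\in\mathcal Q$ and a point $x_Q\in Q$ in each. By duality, it is enough to show that every $\mu=\sum_Qa_Q\delta_{x_Q}$ satisfies

$$\int_I|\hat\mu|^2\le(1+2\beta)^d\sum_Q|a_Q|^2.\tag{4}$$

The matrix of this quadratic form is real, so we may take the $a_Q$ real. For real measures, write $[\mu,\mu']:=\iint K(x-y)\,d\mu(x)\,d\mu'(y)$. By (i),

$$\int_I|\hat\mu|^2\le[\mu,\mu]-\int W_0|\hat\mu|^2.\tag{5}$$

**Step 1: Clusters.** Join $Q$ and $Q'$ if $|x_Q-x_{Q'}|<\varepsilon$, and call the connected components *clusters*. The points of a connected set of at most $2^d+1$ cubes have diameter less than $2^d\varepsilon=\frac14$. On the other hand, distinct cubes that are congruent modulo $2\mathbb Z^d$ are at distance at least 1. So every cluster has at most $2^d$ cubes. We call it *full* if it has exactly $2^d$.

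The cubes of a full cluster $C$ are pairwise at distance less than 1, so they are the $2^d$ cubes containing one lattice point $v_C$. Let $\rho_C:=\max_{Q\in C}|x_Q-v_C|$. The points of two opposite cubes lie on opposite sides of $v_C$ in every coordinate. Hence two points of $C$ are at distance at least $\rho_C$, and $\rho_C<\frac14$.

Let $V$ be the set of all the $v_C$. A cube outside $C$ does not contain $v_C$, so it is at distance at least 1 from $v_C$. Distinct points of $V$ are at distance at least 2, because otherwise their clusters would share a cube.

Set $r_C:=\min(1,\beta\rho_C)$ if $C$ is full, and $r_C:=1$ otherwise. Define

$$\mu_C:=\sum_{Q\in C}a_Q\delta_{x_Q},\qquad\alpha_C:=\Big(\sum_{Q\in C}a_Q^2\Big)^{1/2},\qquad E:=\Big(\sum_Cr_C^2\alpha_C^2\Big)^{1/2}.$$

The matrix $\big(K(x_Q-x_{Q'})\big)_{Q,Q'\in C}$ has Hilbert–Schmidt norm at most $K(0)(2^d-cr_C^2)$. For a full cluster this follows from (iii), and otherwise the matrix has at most $2^d-1$ rows. Since $2^dK(0)=(1+2\beta)^d$, we get

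$$\sum_C[\mu_C,\mu_C]\le(1+2\beta)^d\sum_Qa_Q^2-c\beta^dE^2.\tag{6}$$

**Step 2: Moving full clusters to the lattice.** Define a sequence $z$ on $\mathbb Z^d$ by $z_{v_C}:=\sum_{Q\in C}a_Q$ for full $C$, and $z_n:=0$ for $n\notin V$. Let

$$\nu_C:=\sum_{Q\in C}a_Q(\delta_{x_Q}-\delta_{v_C})\ \text{ if $C$ is full},\qquad\nu_C:=\mu_C\ \text{ otherwise}.$$

Then $\mu=\zeta+\nu$, where $\zeta:=\sum_nz_n\delta_n$ and $\nu:=\sum_C\nu_C$.

Let $x_C$ be one of the points of $C$. We claim that, for $C\ne C'$,

$$|[\nu_C,\nu_{C'}]|\lesssim\beta^{d-1}\,r_C\alpha_C\,r_{C'}\alpha_{C'}\,(1+|x_C-x_{C'}|)^{-d-2}.$$

If $r_C=r_{C'}=1$, this is (iv) with $l=0$. If $r_C<1$, we write the action of each $\delta_{x_Q}-\delta_{v_C}$ as the integral of a derivative along the segment from $v_C$ to $x_Q$. By (iv), this contributes the factor $\beta\rho_C=r_C$. We do the same for $C'$ if $r_{C'}<1$. By Step 1, $K$ and its derivatives are only evaluated at points of norm at least $\varepsilon$, so the claim follows.

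The same estimate holds with $K_0$ in place of $K$, and then also for $C=C'$. Each cube carries at most one chosen point, so Schur's test gives

$$\sum_{C\ne C'}|[\nu_C,\nu_{C'}]|+\int W_0|\hat\nu|^2\lesssim\beta^{d-1}E^2.\tag{7}$$

**Step 3: The gap of the majorant.** Let $\mathbf e_i$ be the standard basis vectors, and define

$$\Delta:=\Big(\sum_{i=1}^d\sum_\pm\|z_{\cdot+2\mathbf e_i}-e(\pm\beta)z\|_{\ell^2}^2\Big)^{1/2}.$$

The function $\hat\zeta$ is $\mathbb Z^d$-periodic, and $|e(2\xi_i)-e(\pm\beta)|^2=4\sin^22\pi(\xi_i\mp b)$. So (v) and Parseval's identity give $\int W_0|\hat\zeta|^2\ge c\beta^{d-1}\Delta^2$. From $|\hat\mu|^2\ge\frac12|\hat\zeta|^2-|\hat\nu|^2$ and (7), we obtain

$$\int W_0|\hat\mu|^2\ge\beta^{d-1}(c\Delta^2-AE^2).\tag{8}$$

The definition of $\Delta$ gives $\|z_{\cdot\pm2\mathbf e_i}-e(\beta)z\|_{\ell^2}\le\Delta$ for both signs. By telescoping,

$$\|z_{\cdot+2n}-e(\beta|n|_1)z\|_{\ell^2}\le|n|_1\Delta,\qquad\forall n\in\mathbb Z^d.\tag{9}$$

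Let $\omega_n:=e(\beta|n|_1/2)$ for $n\in2\mathbb Z^d$, and $\omega_n:=0$ for the other $n\in\mathbb Z^d$. Note that $\omega_{-n}=\omega_n$. Write $Q=n_Q+[0,1]^d$, and let $\sum'_Q$ denote a sum over the cubes of the clusters that are not full. We claim that, for all $n\in\mathbb Z^d$,

$$\sum_{v\in V}|z_{v+n}-\omega_nz_v|^2\lesssim|n|^2\Delta^2,\qquad\qquad{\sum_Q}'|z_{n_Q+n}|^2\lesssim|n|^2\Delta^2.\tag{10}$$

To see this, write $n=n'+2n''$ with $n'\in\{0,1\}^d$, and apply (9) to $n''$. The first bound is immediate if $n'=0$. If $n'\ne0$, it follows because $z_{v+n'}=0$ for $v\in V$. The second bound follows because $n_Q+n'$ is a vertex of $Q$, and so $z_{n_Q+n'}=0$.

**Step 4: Interactions between clusters.** By (ii), $K(v-v')=0$ for distinct $v,v'\in V$. Hence

$$\sum_{C\ne C'}[\mu_C,\mu_{C'}]=\sum_{C\ne C'}[\nu_C,\nu_{C'}]+2\sum_C\int u_C\,d\nu_C,\tag{11}$$

where $u_C(x):=\sum_{v\in V}z_vK(x-v)$, with the term $v=v_C$ omitted if $C$ is full.

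Suppose that $C$ is not full and $Q\in C$. Then $x_Q$ is at distance at least 1 from $V$, so (iv) gives

$$|u_C(x_Q)|\lesssim\beta^{d-1}\sum_n(1+|n|)^{-d-2}|z_{n_Q+n}|.$$

The series $\sum_n|n|(1+|n|)^{-d-2}$ converges. By (10) and the inequalities of Minkowski and Cauchy–Schwarz, these clusters contribute $O(\beta^{d-1}E\Delta)$ to the last sum in (11).

Now suppose that $C$ is full and $Q\in C$. Let $v:=v_C$ and $t:=x_Q-v$. Since $K$ and $\omega$ are even,

$$\begin{aligned}u_C(x_Q)-u_C(v)={}&\frac{z_v}2\sum_{n\ne0}\omega_n\big(K(n+t)+K(n-t)-2K(n)\big)\\&+\sum_{n\ne0}(z_{v+n}-\omega_nz_v)\big(K(n-t)-K(n)\big).\end{aligned}$$

We have $|t|\le\rho_C<\frac14$ and $|z_v|\lesssim\alpha_C$. So (iv) gives

$$|u_C(x_Q)-u_C(v)|\lesssim\beta^{d-1}r_C^2\alpha_C+\beta^{d-1}r_C\sum_n(1+|n|)^{-d-2}|z_{v+n}-\omega_nz_v|.$$

We multiply by $|a_Q|$, sum, and use (10) as before. The full clusters contribute $O(\beta^{d-1}(E^2+E\Delta))$. Together with (7), this shows that

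$$\sum_{C\ne C'}[\mu_C,\mu_{C'}]\le A\beta^{d-1}(E^2+E\Delta).\tag{12}$$

**Step 5: Conclusion.** Inserting (6), (8) and (12) into (5), we get

$$\int_I|\hat\mu|^2\le(1+2\beta)^d\sum_Qa_Q^2-\beta^{d-1}\big((c\beta-A)E^2-AE\Delta+c\Delta^2\big).$$

The quadratic form in $E$ and $\Delta$ is nonnegative once $\beta$ exceeds a constant depending only on $d$. This proves (4). ∎

### 3.2 Narrow Sub-plates

For small $\beta$, we use that the constant in Result 2 drops by the factor $2/\pi$ for nonnegative functions. This fact is only a tool here, and we prove it to keep the paper self-contained. The proof varies one critical value of an extremal polynomial, a device used by Bojanov [12] for Markov-type inequalities.

**Lemma 2.** *If $F\ge0$ is a Schwartz function on $\mathbb R$ and $\hat F$ is supported in $[-\beta,\beta]$, then $\|F'\|_1\le4\beta\|F\|_1$.*

*Proof.* We first consider nonnegative trigonometric polynomials $T$ of degree at most $n$, where $n\geq1$, with integrals over $[0,2\pi]$. By compactness, the best constant $\Gamma$ in $\int|T'|\le\Gamma\int T$ is attained by a nonconstant $T$. After a translation, $T$ has its global maximum at $0$. Let

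$$H(x):=\frac{T(0)-T(x)}{1-\cos x},\qquad R(x):=T'(x)\cot\frac x2=-H(x)-\big(H(x)\sin x\big)'.$$

Then $H$ is a nonzero nonnegative trigonometric polynomial of degree at most $n-1$. So $R$ has degree at most $n$, with $R(0)=-2H(0)$ and $\int R=-\int H$.

Since $T(0)>0$ and $(T')^2\le2\|T''\|_\infty T$, there is $\kappa$ with $|R|\le2\kappa\sqrt T$. Hence $T_t:=T+tR+\kappa^2t^2$ is nonnegative for every real $t$.

Let $0=y_0<y_1<\dots<y_{2q-1}<2\pi$ be the points where $T'$ changes sign. As $R(y_j)=0$ for $j\ge1$,

$$\int|T_t'|\ge2\sum_j(-1)^jT_t(y_j)=\int|T'|-4tH(0).$$

Comparing this with $\int|T_t'|\le\Gamma\int T_t$ gives

$$t\Big(\Gamma\int H-4H(0)\Big)\le2\pi\Gamma\kappa^2t^2,\qquad\forall t\in\mathbb R.$$

Therefore $\Gamma\int H=4H(0)$. By the Fejér–Riesz theorem, $H$ is the squared modulus of a polynomial in $e^{ix}$ with $n$ coefficients. The Cauchy–Schwarz inequality then gives Fejér's bound $H(0)\le\frac n{2\pi}\int H$. So $\Gamma\le2n/\pi$.

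Now let $F_L:=\sum_{j\in\mathbb Z}F(\cdot+jL)$. It is a nonnegative trigonometric polynomial of period $L$ and degree at most $\beta L$. Rescaling the periodic inequality gives $\int_{-L/2}^{L/2}|F_L'|\le4\beta\|F\|_1$. We let $L\to\infty$ and apply Fatou's lemma. ∎

*Proof of Theorem 1(b).* By density and Fatou's lemma, we may assume that $\hat f$ is smooth and supported in an open cube of side $\beta$. Then $F:=|f|^2$ is a Schwartz function, and $\hat F$ is supported in $(-\beta,\beta)^d$. For $u\in C^1[0,1]$ and $x\in[0,1]$,

$$u(x)=\frac{u(0)+u(1)}2+\frac12\int_0^1\operatorname{sgn}(x-y)\,u'(y)\,dy.$$

We apply this identity to $F$ in each variable on each cube, take absolute values, and sum over the cubes. This gives

$$M(f)\le\sum_{J\subset\{1,\dots,d\}}2^{-\#J}\sum_{n\in\mathbb Z^{J^c}}\int_{\mathbb R^J}|\partial_JF(y,n)|\,dy,\qquad\partial_J:=\prod_{i\in J}\partial_i.$$

For $J\ne\emptyset$, we use Result 2 in all but one of the variables in $J$, and Lemma 2 in the last one:

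$$\int_{\mathbb R^J}|\partial_JF(y,n)|\,dy\le\frac2\pi(2\pi\beta)^{\#J}\int_{\mathbb R^J}F(y,n)\,dy.$$

Since $\beta\le1$, Poisson summation gives $\sum_n\int_{\mathbb R^J}F(y,n)\,dy=\|f\|_2^2$ for every $J$. Therefore

$$M(f)\le\Big(1+\frac2\pi\sum_{J\ne\emptyset}(\pi\beta)^{\#J}\Big)\|f\|_2^2,$$

which is the claimed bound. ∎

### 3.3 Extremal Inputs

*Proof of Theorem 1(c).* Tensor products show that $S_d^*\ge S_1^*$, so let $d=1$. Let $u$ be a trigonometric polynomial with integer period $L$ and with frequencies in $[0,\beta_0]$. Let $\varphi\ne0$ be a bandlimited Schwartz function. For small $\eta>0$, the function $f_\eta(x):=u(x)\varphi(\eta x)$ belongs to $PW_\beta$. Summing period by period produces Riemann sums for $\|\varphi\|_2^2$, and so

$$\lim_{\eta\to0}\frac{M(f_\eta)}{\|f_\eta\|_2^2}=\frac{\sum_{n=0}^{L-1}\max_{[n,n+1]}|u|^2}{\int_0^L|u|^2}.$$

If $2\beta_0=m$, take $u(x)=\sum_{j=0}^me(jx/2)$ and $L=2$. Every interval $[n,n+1]$ has an even endpoint, where $|u|=m+1$. The ratio is $2(m+1)^2/(2(m+1))=m+1$.

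If $2\beta_0=1/m$, take $u(x)=1+e(x/(2m))$ and $L=2m$. The numerator is $2\sum_{n=0}^{m-1}\big(2+2\cos(\pi n/m)\big)=4m+4$, and the denominator is $4m$. The ratio is $1+1/m$. ∎

## 4 Nonexpansiveness and Translation Invariance

We now return to the network. As in [4], a translation $T_cf:=f(\cdot-c)$ is accompanied by the same translation of the plate. We write $\tilde U^c[p]$ and $\tilde S^c[p]$ for the network built on $D+c$, with its sub-plates moved accordingly.

**Theorem 2.** *Assume (1), and assume that $\psi_{\lambda_m}\in PW_{\beta/h_p}$ for every path $p=(\lambda_1,\dots,\lambda_m)$. Let $S\ge S_d^*(\beta)$. In particular, one may take $S=1+2\beta$ if $\beta\ge\beta_d$, or if $d=1$ and $\beta\le1$. Then, for all $f,g\in L^2(\mathbb R^d)$,*

$$\sum_{m=0}^\infty\sum_{p\in\Lambda^m}\|\tilde S[p]f-\tilde S[p]g\|_2^2\le\|f-g\|_2^2.$$

*If also $2\pi|\xi|_2|\hat\phi(\xi)|\le B$ a.e., then for all $c\in\mathbb R^d$ and $m\ge0$,*

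$$\sum_{p\in\Lambda^m}\|\tilde S[p]f-\tilde S^c[p]T_cf\|_2^2\le\frac{B^2|c|_2^2}{S^{2m}}\|f\|_2^2.$$

*Conversely, suppose that $S<S_d^*(\beta)$ and that $|\hat\psi_\lambda|=1$ on an axis-parallel cube of side $\beta/h_\lambda$ for some $\lambda$, as for Shannon filters. Then $\|\tilde U[\lambda]f\|_2>\|f\|_2$ for some input $f$ and some plate.*

*Proof.* For continuous $u$ and $u'$, we have $|\mathrm P(|u|)-\mathrm P(|u'|)|\le\mathrm P(u-u')$ pointwise. Let $d_p:=\tilde U[p]f-\tilde U[p]g$. By (3), $\|d_{(p,\lambda)}\|_2\le\|\psi_\lambda*d_p\|_2$. So (1) gives

$$\sum_{p\in\Lambda^m}\|\phi*d_p\|_2^2+\sum_{p\in\Lambda^{m+1}}\|d_p\|_2^2\le\sum_{p\in\Lambda^m}\|d_p\|_2^2.$$

Summing over $m$, as in [1], proves the first claim. Taking $g=0$ also shows that $\sum_{p\in\Lambda^m}\|\tilde U[p]f\|_2^2\le\|f\|_2^2$.

With this energy bound, the argument of [4] applies to every input. Definition 1 and induction give $\tilde U^c[p]T_cf=T_{c/S^m}\tilde U[p]f$ for $p\in\Lambda^m$. The second claim follows from Plancherel's theorem and

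$$|\hat\phi(\xi)|\,\big|1-e(-\langle c,\xi\rangle/S^m)\big|\le B|c|_2/S^m.$$

For the converse, Definition 2 provides $u\in PW_{\beta/h_\lambda}$ and a plate with $\|\mathrm P(u)\|_2>\|u\|_2$. After a modulation, $\hat u$ is supported in the given cube. Let $\hat f:=\hat u/\hat\psi_\lambda$ on that cube and $\hat f:=0$ elsewhere. Then $\psi_\lambda*f=u$ and $\|f\|_2=\|u\|_2$. ∎

Note that $S_d^*(\beta)>1$ by Theorem 1(c), so the translation bound tends to zero with depth. The theorem allows infinitely many wavelet scales if the sub-plates shrink with the scale. It does not cover translations relative to a fixed plate, or filters such as the Morlet wavelet that are only approximately bandlimited.

## 5 Numerical Comparison

Table 1 evaluates the bounds as $\beta$ decreases to some of the values $\beta_0$ in Theorem 1(c). The entries come from the formulas above, with upper bounds rounded up. The last column is the better of the two classical bounds recalled in Section 3.

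**Table 1.** Bounds for $\lim_{\beta\downarrow\beta_0}S_d^*(\beta)$.

| $\beta_0$ | Lower bound, all $d$ | Upper bound, $d=1$ | Upper bound, $d=2$ | Classical upper bound |
|---|---|---|---|---|
| $1/8$ | 1.25 | **1.25** | 1.265 | 1.393 |
| $1/4$ | 1.5 | **1.5** | 1.547 | 1.786 |
| $1/2$ | 2 | **2** | 2.138 | 2.571 |
| $m/2$, with $m$ a large integer | $m+1$ | $\boldsymbol{m+1}$ | $\boldsymbol{m+1}$ | $m+2$ |

Bold entries are exact, and the last row holds in every dimension. The third row shows that in dimension one the familiar factor $S=2$ is enough whenever the side of a sub-plate is at most half the inverse bandwidth.

## 6 Conclusions

We asked how small the pooling factor of the scattering-maxp network can be if it must work for every input. We proved that $1+2\beta$ is enough in every dimension for large $\beta$, and in dimension one for $\beta\le1$, and that it is sharp along a sequence of bandwidths in each range. With this factor, the network is nonexpansive and satisfies the translation estimate of [4] on all of $L^2(\mathbb R^d)$.

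We expect that $S_d^*(\beta)\le1+2\beta$ for all $d$ and $\beta$, but we have not proved this. We did not compute $\beta_d$, and the range $1<\beta<\beta_d$ remains open. For $d\ge2$ and $\beta\le1$, our upper bound exceeds $1+2\beta$ by $O(\beta^2)$. The exact value of $S_d^*$ between the bandwidths of Theorem 1(c) is also unknown.
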